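# A short proof of the linear description of the k edge-disjoint 3-hop-constrained paths polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected graph with two distinguished nodes $s$ and $t$, and consider the edge sets that contain $k$ edge-disjoint $st$-paths of at most $L$ edges each. Bendali, Diarrassouba, Mahjoub and Mailfert (2010) proved that, for $L=3$ and $k\ge 2$, the convex hull of their incidence vectors is given by the trivial, $st$-cut and $L$-path-cut inequalities. We give a short proof of this theorem, which covers $L=2,3$ and all $k\ge1$ at once. It uses a directed graph in which each edge of $G$ is represented by exactly one arc. The only result quoted without proof is the max-flow min-cut theorem.

*Keywords:* Edge-disjoint paths, hop constraints, polytope, line graph, flow.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph, $s,t$ two distinct nodes, and $k\ge 1$, $L\ge 2$ two integers. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. Call $F\subseteq E$ a *solution* if it contains $k$ edge-disjoint $L$-$st$-paths. Given edge costs, the *$k$ edge-disjoint $L$-hop-constrained paths problem* (kHPP) asks for a cheapest solution. It models a connection that must keep a short route after any $k-1$ link failures. Writing $x^F$ for the incidence vector of $F$, its polytope is

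$$\mathrm{kHPP}(G)=\operatorname{conv}\{x^F \mid F\subseteq E \text{ is a solution}\}.$$

Dahl [5] introduced the $L$-path-cut inequalities for $k=1$. Huygens et al. [10] showed that, together with the trivial and $st$-cut inequalities, they describe $\mathrm{kHPP}(G)$ when $k=2$ and $L=2,3$. They conjectured the same for larger $k$. Dahl et al. [6] settled the case $L=2$, and Bendali et al. [1, Theorem 4.3] the case $L=3$. The latter is the only earlier proof we know for $L=3$ and general $k$.

Reducing problems on paths of length at most 3 to ordinary flows is an established idea; see Itai et al. [11] and Mahjoub and McCormick [13]. Layered flow formulations of hop constraints were introduced by Gouveia [9], and are developed for edge-disjoint paths in [2,3,7]. The proof in [1] also uses a layered graph, with two copies of each node other than $s$ and $t$. There, an edge avoiding $s$ and $t$ becomes two arcs, and an integral solution may give them different values. To reconcile these values, the authors translate cuts in both directions between the two graphs, invoke a facet condition, uncross tight dicuts and modify an extreme point. That the integral points are solutions is a separate theorem, based on a Menger-type lemma from [10].

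In this paper we represent every edge by a single arc, so that nothing has to be reconciled. A directed path of our graph need not correspond to an $L$-$st$-path of $G$. It does, however, always *contain* one, and this suffices because supersets of solutions are solutions. No facets, tight inequalities or uncrossing are needed, and the integer programming formulation follows from the theorem.

The tools are not new. Our graph is a directed subgraph of the line graph of $G$, with its nodes split in the usual way [8] and a source and a sink added. Lemma 3.1 is an edge analogue of the reduction to Menger's theorem used by Lovász et al. [12] for node-disjoint paths of length at most 4. The distance argument of Lemma 2.1 also appears in [1], whose concluding remarks propose looking for a proof by projection of a flow formulation. Our contribution is the choice of a network for which such a proof takes only a few lines.

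Section 2 presents the inequalities and two elementary lemmas. Section 3 contains the graph transformation and the proof of the theorem, and Section 4 some concluding remarks.

## 2. Notations and preliminary results

### 2.1. Notations

The graph $G$ is finite and loopless. It may have parallel edges and need not be complete. Paths have no repeated nodes, and an $st$-path is written as the sequence of its edges from $s$ to $t$. Thus only its first edge meets $s$, and only its last edge meets $t$.

For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one endnode in $W$, and put $\delta(v)=\delta(\{v\})$. If $s\in W$ and $t\notin W$, then $\delta(W)$ is an *$st$-cut*. In a directed graph, the arcs leaving such a set $W$ form an *$st$-dicut*. We write $x(C)=\sum_{e\in C}x(e)$.

### 2.2. Valid inequalities for the kHPP polytope

Let $(V_0,\dots,V_{L+1})$ be a partition of $V$ into nonempty classes with $s\in V_0$ and $t\in V_{L+1}$. The edges joining two classes $V_i,V_j$ with $|i-j|\ge2$ form an *$L$-path-cut*. Let $P_k(G)$ be the set of $x\in\mathbb R^E$ such that

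$$
\begin{aligned}
x(\delta(W))&\ge k &&\text{for every } st\text{-cut } \delta(W), &&(2.1)\\
x(T)&\ge k &&\text{for every } L\text{-path-cut } T, &&(2.2)\\
0\le x(e)&\le 1 &&\text{for every } e\in E. &&(2.3)
\end{aligned}
$$

An $L$-$st$-path meets every $st$-cut. It also meets every $L$-path-cut $T$, since an $st$-path avoiding $T$ advances by at most one class per edge and so has at least $L+1$ edges. Hence

$$\mathrm{kHPP}(G)\subseteq P_k(G). \tag{2.4}$$

### 2.3. Two elementary lemmas

**Lemma 2.1.** *If $x\in P_k(G)$ and $C\subseteq E$ meets every $L$-$st$-path, then $x(C)\ge k$.*

**Proof.** For $0\le i\le L$, let $V_i$ be the set of nodes at distance $i$ from $s$ in $(V,E\setminus C)$. Let $V_{L+1}$ consist of all remaining nodes, so that $t\in V_{L+1}$. An edge outside $C$ has its ends in the same class or in consecutive classes. Hence $C$ contains the set $T$ of edges joining classes $V_i,V_j$ with $|i-j|\ge2$.

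If no class is empty, then $T$ is an $L$-path-cut. If $V_i=\emptyset$ for some $1\le i\le L$, then $T$ contains the $st$-cut $\delta(V_0\cup\dots\cup V_{i-1})$. As $x\ge0$, in both cases $x(C)\ge x(T)\ge k$. ∎

**Lemma 2.2.** *If $z\in\mathrm{kHPP}(G)$ and $z\le x\le \mathbf 1$, then $x\in \mathrm{kHPP}(G)$.*

**Proof.** Write $z$ as a convex combination of incidence vectors of solutions, and add a fixed edge $e$ to each of these solutions. This shows that $z(e)$ can be raised to $1$ without leaving $\mathrm{kHPP}(G)$. By convexity it can be raised to $x(e)$. Do this for each edge in turn. ∎

## 3. Complete description of kHPP(G)

From now on, $L\in\{2,3\}$.

### 3.1. Flows in directed graphs

Consider a loopless directed graph in which no arc enters $s$ and no arc leaves $t$. A *$k$-flow* is a nonnegative vector $y$ on the arcs, conserved at every node other than $s$ and $t$, with $k$ units leaving $s$. We use three textbook facts.

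**Theorem 3.1** ([8,14]). *Let $w$ be a vector of nonnegative arc capacities.*

(a) *If every $st$-dicut has capacity at least $k$, there is a $k$-flow $y\le w$.*

(b) *If $w$ is integral, every $k$-flow $y\le w$ is a convex combination of integral $k$-flows bounded by $w$.*

(c) *If $y$ is an integral $k$-flow, there are $k$ $st$-dipaths, possibly repeated, such that each arc $a$ lies on at most $y(a)$ of them.*

Part (a) is the max-flow min-cut theorem. We recall the standard arguments for the other two.

For (b), the net outflow of a $k$-flow is an integer at every node, so no node meets exactly one fractional arc. The fractional arcs, if there are any, therefore contain a cycle in the undirected sense. Pushing $\pm\varepsilon$ around it shows that the flow is not a vertex of the polytope of $k$-flows bounded by $w$.

For (c), the support of a flow of positive value contains an $st$-dipath. Subtract one unit along it and repeat.

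### 3.2. Graph transformation

Define a directed graph $D$ as follows. Its nodes are $s$, $t$ and two new nodes $e^-,e^+$ for each $e\in E$. For each $e\in E$ it has the arc $(e^-,e^+)$, **which we identify with $e$**. Its other arcs, called *links*, are

- $(s,e^-)$ for each $e\in\delta(s)$;
- $(e^+,t)$ for each $e\in\delta(t)$;
- $(e^+,f^-)$ whenever $f$ immediately follows $e$ on some $L$-$st$-path of $G$.

An $st$-dipath $R$ of $D$ alternates between links and elements of $E$. Let $E(R)$ be the set of the latter. By construction, the edge set of each $L$-$st$-path of $G$ equals $E(R)$ for some $st$-dipath $R$. The following partial converse is the only place where $L\le3$ is used.

**Lemma 3.1.** *Let $L\in\{2,3\}$. For every $st$-dipath $R$ of $D$, the set $E(R)$ contains an $L$-$st$-path of $G$.*

**Proof.** Let $e_1,\dots,e_m$ be the elements of $E(R)$ in their order along $R$. Then $e_1\in\delta(s)$ and $e_m\in\delta(t)$. For each $i<m$, the edge $e_{i+1}$ immediately follows $e_i$ on some $L$-$st$-path $Q_i$.

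If $m=1$, then $e_1$ joins $s$ and $t$. If $m=2$, then $Q_1=(e_1,e_2)$.

Suppose $m\ge3$. The edge $e_2$ is not first on $Q_1$ and not last on $Q_2$, so it meets neither $s$ nor $t$. Hence $L=3$, and $e_2$ is the middle edge of both $Q_1$ and $Q_2$. It follows that $e_1=su$ and $e_3=vt$, where $u$ and $v$ are endnodes of $e_2$. If $u\ne v$, then $(e_1,e_2,e_3)$ is a 3-$st$-path. If $u=v$, then $(e_1,e_3)$ is one. ∎

### 3.3. The polytope

**Theorem 3.2.** *Let $G$ be a loopless undirected graph, possibly with parallel edges, and let $s,t$ be distinct nodes of $G$. For $L\in\{2,3\}$ and every integer $k\ge1$, the polytope $\mathrm{kHPP}(G)$ is the solution set of (2.1)–(2.3).*

**Proof.** By (2.4), it remains to show that each $x\in P_k(G)$ lies in $\mathrm{kHPP}(G)$.

In $D$, give capacity $x(e)$ to each $e\in E$ and capacity $k$ to each link. An $st$-dicut containing a link has capacity at least $k$. An $st$-dicut without links is a subset of $E$ that meets every $st$-dipath of $D$, and hence every $L$-$st$-path of $G$. By Lemma 2.1 its capacity is also at least $k$. Theorem 3.1(a) thus gives a $k$-flow $y$ in $D$ with

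$$y(e)\le x(e)\le 1\ \text{ for all } e\in E,\qquad y(a)\le k\ \text{ for all links } a. \tag{3.1}$$

Apply Theorem 3.1(b) with capacity $1$ on $E$ and $k$ on the links. It expresses $y$ as a convex combination of integral $k$-flows $y_i$, whose restrictions to $E$ are incidence vectors of sets $F_i\subseteq E$. By Theorem 3.1(c), each $y_i$ yields $st$-dipaths $R_1,\dots,R_k$ such that $E(R_1),\dots,E(R_k)$ are pairwise disjoint subsets of $F_i$. By Lemma 3.1 each of these subsets contains an $L$-$st$-path, so $F_i$ is a solution.

The restriction $z$ of $y$ to $E$ therefore lies in $\mathrm{kHPP}(G)$. Since $z\le x\le\mathbf 1$, Lemma 2.2 gives $x\in\mathrm{kHPP}(G)$. ∎

The last two paragraphs of the proof use nothing about $x$ except (3.1). We thus also obtain an extended formulation with $O(|E|^2)$ variables and constraints.

**Corollary 3.1.** *Let $L\in\{2,3\}$ and $k\ge1$. A vector $x\in\mathbb R^E$ lies in $\mathrm{kHPP}(G)$ if and only if some $k$-flow $y$ in $D$ satisfies (3.1).*

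## 4. Concluding remarks

We have derived the linear description of $\mathrm{kHPP}(G)$ for $L=2,3$ from one flow in one network. The case $L=3$ of Theorem 3.2 gives Theorem 4.3 of [1], with no assumption on the completeness of $G$ or the dimension of the polytope. The case $L=2$ gives the description in [6]. A 0–1 point of $\mathrm{kHPP}(G)$ is necessarily the incidence vector of a solution, so the integer programming formulation [1, Theorem 2.1] follows as well. Which of the inequalities define facets is a separate question, treated in [1, Section 3] and not revisited here.

Lemma 3.1 fails for $L=4$. Let $G$ be the union of the two paths with node sequences $s,a,b,c,t$ and $s,b,c,d,t$. Then $D$ has an $st$-dipath through $sa,ab,bc,cd,dt$, and these five edges contain no 4-$st$-path. This agrees with the known fact that, for $L=4$ and $k=2$, inequalities (2.1)–(2.3) do not even give an integer programming formulation [10]. For the behaviour of length-bounded flows and cuts for larger $L$, see [4].
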